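# A short proof of the MISE formula for nonlinear wavelet estimators under left truncation and α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

For left-truncated α-mixing data, de Uña-Álvarez, Liang and Rodríguez-Casal (2010) expanded the integrated squared error of hard-thresholded wavelet estimators of the covariate density and of the numerator of the regression function, and deduced a rate for the regression estimator. We give a short, self-contained proof. The setting is theirs: a bounded response, truncation starting below its support, bounded pair densities, smooth curves, and a threshold exceeding a large multiple of $(n^{-1}\log n)^{1/2}$. A slower polynomial mixing rate suffices. The proof compares the estimator with a linear one whose weights are known, using an exact identity for the Lynden-Bell weights. When the support of the truncation variable ends before that of the response, we obtain the published theorem. When the two right endpoints coincide, we obtain it with weights of the form $0/0$ read as Lynden-Bell masses, and we show that it can fail if these weights are discarded, as they are in the published definition.

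**Key words and phrases:** Integrated squared error; hard thresholding; Lynden-Bell estimator; left truncation; strong mixing.

**AMS subject classifications:** 62G07; 62G08; 62G20.

## 1 Introduction

Hall and Patil (1995, 1996) showed that the mean integrated squared error (MISE) of a thresholded wavelet estimator splits asymptotically into a variance term and a squared bias term, and that finitely many jumps in the curve leave both unchanged. Truong and Patil (2001) treated mixing data, and Li (2003) censored data. The case of left-truncated α-mixing data is due to de Uña-Álvarez, Liang and Rodríguez-Casal (2010), cited below as ULR. Later, Niu and Liang (2011) considered conditional densities in that model, and Chesneau (2011) gave upper bounds on the MISE for biased samples under exponential mixing.

The proof in ULR, the only one of their theorem known to us, divides the error into four sums. It draws on a law of the iterated logarithm for the Lynden-Bell estimator, two inequalities of Liebscher, a higher moment bound obtained from Bradley's coupling and Rosenthal's inequality, and a case analysis of fourth-order sums. Our proof quotes none of these. Its probabilistic inputs are the covariance inequality for bounded mixing variables and Bernstein's inequality for independent ones.

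The model is as follows. The pair $(X,Y)$ has density $f$, with $X\in[0,1]$ and $Y\ge0$. The density of $X$ is $v$, and the distribution function (df) of $Y$ is $F$. The regression function is $m=h/v$, where $h(x)=\int yf(x,y)dy$. The truncation variable $T\geq0$ is independent of $(X,Y)$ and has a continuous df $G$, and $\theta=\mathbb P(Y\ge T)>0$. We observe the first $n$ terms of a stationary sequence $(X_k,Y_k,T_k)$, each distributed as $(X,Y,T)$ given $Y\ge T$. The symbols $P$ and $E$ refer to this sequence. Its mixing coefficients are
$$\alpha(l)=\sup|P(A\cap B)-P(A)P(B)|,\qquad l\geq 1,$$
the supremum being over $k$, over events $A$ determined by the terms up to $k$, and over events $B$ determined by the terms from $k+l$ on. We put $\alpha(0)=1$.

Three observations shorten the argument.

1. The true detail coefficients of a smooth curve lie far below the threshold. A single event of high probability therefore reduces the estimator to a linear one, up to the error in the weights.
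2. The mean square error of the weights is given by a telescoping identity, which is a discrete form of the hazard rate isometry of Efron and Johnstone (1990).
3. Averaging over a Gaussian vector reduces the variance of the integrated squared error to the fourth moment of one bounded scalar sum.

Gaussian averaging is a standard device, and so are the blocking and dyadic arguments in the Appendix. For independent data, the closest work on the weights is Stute and Wang (2008), on Lynden-Bell integrals, and Xiong (2026), who proves empirical $L_2$ consistency of the weighted scores, without a rate.

Two points in the published statement need care. First, the constant in the lower bound for the threshold has to be large. ULR choose it so in Step 3 of their proof, and Example 5.2 shows that this is necessary. Second, ULR discard weights of the form $0/0$. This is harmless if the support of $T$ ends before that of $Y$. If the right endpoints coincide, their expansion is false in general (Example 5.1). We prove it in both cases with $0/0$ resolved by cancellation, and we determine exactly when it survives discarding.

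Section 2 defines the estimators, Section 3 states the results, and Section 4 proves them. Section 5 contains the two examples. The lemmas are proved in the Appendix.

## 2 Notation and Estimators

Throughout, $C$ and $c$ are positive constants that do not depend on $n$. For a df $H$, let $a_H$ and $b_H$ be the endpoints of its support. As in ULR, we assume
$$a_G<a_F,\qquad b_G\le b_F<\infty. \tag{2.1}$$
Let $F^*,G^*$ be the dfs of $Y_1,T_1$, which are continuous, and let $F_n^*,G_n^*$ be their empirical versions. On $[a_F,\infty)$ the function $w=\theta/G$ is continuous and nonincreasing, with $\theta\le w\le\theta/G(a_F)<\infty$. For bounded $z$ and $y\ge a_F$, the independence of $T$ gives
$$E[w(Y_1)z(X_1,Y_1)]=\iint zf,\qquad w(y)[G^*(y)-F^*(y)]=1-F(y). \tag{2.2}$$

Arrange the observations as $(X_{(k)},Y_{(k)},T_{(k)})$ with $Y_{(1)}\le\dots\le Y_{(n)}$, and put
$$N_k=\#\{l\ge k:T_{(l)}\le Y_{(k)}\},\qquad S_k=\prod_{l<k}\Big(1-\frac1{N_l}\Big),\qquad W_k=\frac{nS_k}{N_k}.$$
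Thus $W_k/n$ is the mass that the Lynden-Bell (1971) estimator of $F$ gives to the $k$-th observation. Ties, if any, are counted with their multiplicities, as in Stute and Wang (2008). We have $S_k-S_{k+1}=W_k/n$, $S_{n+1}=0$, $N_{k+1}\ge N_k-1$ and $N_1\ge nG_n^*(a_F)$. Hence
$$\frac1n\sum_{l\ge k}W_l=S_k,\qquad \frac1n\sum_{l=1}^nW_l=1,\qquad 0\le W_n\le\dots\le W_1\le\frac1{G_n^*(a_F)}. \tag{2.3}$$

ULR write the weights as $\theta_n/G_n(Y_{(k)})$. Here $G_n$ is the Lynden-Bell estimator of $G$, and $\theta_n$ is the estimator of He and Yang (1998), namely the common value of the products $G_n(Y_{(k)})W_k$. Since $G_n(Y_{(n)})=1$, we have $\theta_n=W_n$, so
$$\theta_n=0\iff N_k=1\ \text{ for some }k<n. \tag{2.4}$$
If $\theta_n>0$, their weights are exactly the $W_k$. If $\theta_n=0$, their weights are either zero or of the form $0/0$, and they discard the latter.

Let $r\geq 1$, and let $\phi,\psi$ be bounded, compactly supported father and mother wavelets. Put $\kappa=(r!)^{-1}\int y^r\psi(y)dy$ and $p_i=p2^i$. Let $D$ be $[0,1]$ or $\mathbb R$, and let $\|\cdot\|$ be the norm of $L_2(D)$. We use an orthonormal system $\{\phi_j\}\cup\{\psi_{ij}:i\ge0\}$ in $L_2(D)$ whose closed span contains $L_2[0,1]$. Write $\mathcal U_i$ for the set of the $\psi_{ij}$ at level $i$, with the $\phi_j$ added to $\mathcal U_0$. The system has the following properties.

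- **(W1)** $\mathcal U_i$ has at most $Cp_i$ members. Each is bounded by $Cp_i^{1/2}$ and is supported in an interval of length at most $C/p_i$. No point lies in more than $C$ of these intervals.
- **(W2)** Each $\psi_{ij}$ is orthogonal to the polynomials of degree less than $r$.
- **(W3)** After at most $C$ functions per level are added or removed, the $\phi_j$ are the functions $p^{1/2}\phi(px-j)$, $0\le j<p$, and the $\psi_{ij}$ are the functions $p_i^{1/2}\psi(p_ix-j)$, $0\le j<p_i$.

The basis in ULR is the case $D=[0,1]$ with no exceptional functions. The exceptions admit the boundary wavelets of Cohen et al. (1993) and, with $D=\mathbb R$, ordinary wavelets with any real $p$. By (W1),
$$\int|u|\le Cp_i^{-1/2}\ \ (u\in\mathcal U_i),\qquad \sum_{u\in\mathcal U_i}|u(x)|\le Cp_i^{1/2},\qquad \sum_{i<q}\sum_{u\in\mathcal U_i}u^2(x)\le Cp_q. \tag{2.5}$$

We treat $v$ and $h$ together. Let $(g,\ell)$ be either $(v,1)$ or $(h,y)$, so that $g(x)=\int\ell(y)f(x,y)dy$ and $\ell$ is bounded on $[a_F,b_F]$. Given a threshold $\delta$ and a number of levels $q$, define
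$$\hat c(u)=\frac1n\sum_{k=1}^nW_k\,\ell(Y_{(k)})\,u(X_{(k)}),$$
$$\hat g=\sum_j\hat c(\phi_j)\phi_j+\sum_{i<q}\sum_j\hat c(\psi_{ij})I(|\hat c(\psi_{ij})|>\delta)\psi_{ij}.$$
This gives $\hat v$, $\hat h$ and $\hat m=\hat h/\hat v$. The discarding convention gives instead $\hat g^\circ=\hat g\,I(\theta_n>0)$ and $\hat m^\circ=\hat h^\circ/\hat v^\circ$.

## 3 Main Results

Besides (2.1) and (W1)–(W3), we use the following assumptions.

- **(A1)** The pairs $(X_1,X_{1+l})$, $l\ge1$, have densities bounded by a common constant.
- **(A2)** $v\ge C_1>0$ on $[0,1]$.
- **(A3)** $p,q\to\infty$, $p_q\delta^2=O(n^{-\epsilon})$ for some $0<\epsilon<1$, $p^{2r+1}\delta^2\to\infty$, and $\delta\ge C_3(n^{-1}\log n)^{1/2}$. The constant $C_3$ is sufficiently large, depending on the law of the data and on the wavelets.
- **(A4)** $\alpha(l)=O(l^{-\lambda})$, where $\lambda>2r+1$ and $\epsilon(\lambda+5)\ge8$.

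**Remark 3.1** Conditions (A1)–(A3) are those of ULR, and (A4) follows from their condition (3.2). Indeed, that condition includes $\lambda\ge4r+3$ and, for some $\tau>2$,
$$\epsilon\lambda\ge(2-\epsilon)\frac{(\tau-1)(2\tau+1)}{2(\tau-2)}.$$
The fraction exceeds $6$ because $2\tau^2-13\tau+23>0$. Hence $\epsilon(\lambda+5)>12-\epsilon>8$. Their condition (3.3) is not needed.

Put $\rho_n=n^{-1}p+p^{-2r}$.

**Theorem 3.1** *Assume (A1), (A3) and (A4), and let $v$ and $h$ have continuous $r$-th derivatives on $D$. Then:*

*(i)*
$$E\Big|\int(\hat v-v)^2-\Big\{\frac{\theta p}n\iint\frac{f(x,y)}{G(y)}dxdy+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int (v^{(r)})^2\Big\}\Big|=o(\rho_n).$$

*(ii)*
$$E\Big|\int(\hat h-h)^2-\Big\{\frac{\theta p}n\iint\frac{y^2f(x,y)}{G(y)}dxdy+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int (h^{(r)})^2\Big\}\Big|=o(\rho_n).$$

*(iii) If $D=[0,1]$ and (A2) holds, then $\int(\hat m-m)^2=O_p(\rho_n)$. For $p$ of order $n^{1/(2r+1)}$, this is $O_p(n^{-2r/(2r+1)})$.*

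*(iv) If $b_G<b_F$, then (i)–(iii) also hold for $\hat v^\circ,\hat h^\circ,\hat m^\circ$. In general, each of (i) and (ii) holds for these estimators if and only if $P(\theta_n=0)=o(\rho_n)$, and (iii) holds if $P(\theta_n=0)\to0$.*

**Remark 3.2** For (iii), ULR also require $r>1$, $(r+1)/(2r+1)\le\epsilon<2r/(2r+1)$ and $p^{2r+1}=O(n)$. These restrictions are not used here.

The same proof yields their result for piecewise smooth curves.

**Theorem 3.2** *Assume (A1), (A3), (A4) and $p_q^{2r+1}n^{-2r}\to\infty$. Let $v$ and $h$ have continuous $r$-th derivatives on $D$ except at finitely many points, where they and their first $r$ derivatives have finite one-sided limits. Then (i) and (ii) hold. If $v$ has no such points, (iii) holds too. Part (iv) applies to these conclusions unchanged.*

## 4 Proofs of Main Results

**Proof of Theorem 3.1.** Let $n$ be large. By (A3), and by comparing $p$ with $n^{1/(2r+1)}$,
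$$p_q=O(n^{1-\epsilon}),\qquad q=O(\log n),\qquad \rho_n\ge n^{-2r/(2r+1)}. \tag{4.1}$$
Put
$$c(u)=\int gu,\qquad \tilde c(u)=\frac1n\sum_{k=1}^n w(Y_k)\ell(Y_k)u(X_k),\qquad \tilde g=\sum_j\tilde c(\phi_j)\phi_j.$$
By (2.2), $E\tilde c(u)=c(u)$. Let $\xi$ be the vector with coordinates $n^{1/2}(\tilde c(\phi_j)-c(\phi_j))$. Then
$$\|\tilde g-g\|^2=n^{-1}|\xi|^2+\sum_{i,j}c(\psi_{ij})^2.$$
Set $\beta=\kappa^2(1-2^{-2r})^{-1}\int(g^{(r)})^2$ and $\sigma^2=\iint w\ell^2f$. We shall show that
$$\sum_{i,j}c(\psi_{ij})^2=(\beta+o(1))p^{-2r}, \tag{4.2}$$
$$E\big||\xi|^2-\sigma^2p\big|=o(p), \tag{4.3}$$
$$E\|\hat g-\tilde g\|^2=o(\rho_n). \tag{4.4}$$
The first two relations give (i) and (ii) for $\tilde g$. The third transfers them to $\hat g$, because
$$E\big|\|\hat g-g\|^2-\|\tilde g-g\|^2\big|\le E\|\hat g-\tilde g\|^2+2\big(E\|\hat g-\tilde g\|^2\,E\|\tilde g-g\|^2\big)^{1/2}=o(\rho_n).$$

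*Step 1. Proof of (4.2).* Expand $g$ by Taylor's formula about a point $x_{ij}$ of the support of $\psi_{ij}$. By (W1) and (W2),
$$|c(\psi_{ij})|\le Cp_i^{-r-1/2}. \tag{4.5}$$
For the non-exceptional functions in (W3), the uniform continuity of $g^{(r)}$ gives more precisely $c(\psi_{ij})=p_i^{-r-1/2}(\kappa g^{(r)}(x_{ij})+o(1))$, uniformly in $i$ and $j$. Therefore $p_i^{2r}\sum_jc(\psi_{ij})^2$ is within $o(1)$ of a Riemann sum for $\kappa^2\int(g^{(r)})^2$ with mesh $O(1/p)$, uniformly in $i$. Summing over $i$ gives (4.2).

*Step 2. Proof of (4.3).* Let $\Sigma$ be the covariance matrix of $\xi$, and let $s(x)=\int w(y)\ell^2(y)f(x,y)dy$. By Lemma 6.1 and (2.2), $\Sigma_{jj}=\int s\phi_j^2+O(p^{-1/3})$.

On $[0,1]$, the function $p^{-1}\sum_j\phi_j^2(x)$ is bounded. Outside a set of measure $O(1/p)$ it equals $\Phi(px)$, where $\Phi(t)=\sum_{j\in\mathbb Z}\phi^2(t-j)$ is bounded, has period one and has mean one. Now $\int s(x)\Phi(px)dx\to\int s$: this is clear for step functions, and it extends to integrable $s$ by density. Thus
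$$E|\xi|^2=\operatorname{tr}\Sigma=(\sigma^2+o(1))p.$$

For a vector $a$, put $u_a=\sum_ja_j\phi_j$. Then $a^\top\xi=n^{1/2}(\tilde c(u_a)-c(u_a))$, $\|u_a\|=|a|$ and $\sup|u_a|\le Cp^{1/2}\max_j|a_j|$. Lemmas 6.1 and 6.2 give
$$a^\top\Sigma a\le Cp^{1/3}|a|^2,\qquad E(a^\top\xi)^4\le3(a^\top\Sigma a)^2+Cn^{-1}p^2\sum_ja_j^4.$$
Average the second inequality over a standard normal vector $a$. The result is
$$3E|\xi|^4\le3(\operatorname{tr}\Sigma)^2+6\operatorname{tr}\Sigma^2+Cp^3/n.$$
By the first inequality, $\operatorname{tr}\Sigma^2\le Cp^{1/3}\operatorname{tr}\Sigma$. Hence $\operatorname{Var}|\xi|^2\le C(p^{4/3}+p^3/n)=o(p^2)$, and (4.3) follows.

*Step 3. Proof of (4.4).* Let $\Omega$ be the event on which each of the averages
$$G_n^*(a_F),\qquad \tilde c(u),\qquad \frac1n\sum_k|u(X_k)|\qquad(u\in\mathcal U_i,\ i<q)$$
is within $\delta/4$ of its mean. There are $O(p_q)$ of them, and by Lemma 6.1 each satisfies the hypotheses of Lemma 6.3. Hence $P(\Omega^c)=O(p_qn^{2\epsilon-3})$.

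By (2.3) and Jensen's inequality, $\hat c(u)^2\le Cn^{-1}\sum_kW_ku^2(X_{(k)})$. So (2.5) gives $\|\hat g\|^2\le Cp_q$ for every sample, and likewise $\|\tilde g\|^2\le Cp_q$. By (4.1),
$$E\big[\|\hat g-\tilde g\|^2I(\Omega^c)\big]=O(p_q^2n^{2\epsilon-3})=O(1/n). \tag{4.6}$$

Now work on $\Omega$. Put
$$d_k=W_k-w(Y_{(k)}),\qquad \Delta=\frac1n\sum_kd_k^2,\qquad e(u)=\hat c(u)-\tilde c(u).$$
For $u\in\mathcal U_i$ with $i<q$, we have $n^{-1}\sum_k|u(X_k)|\le Cp_i^{-1/2}$, since $\delta\le p_q^{-1/2}$. The Cauchy–Schwarz inequality and (2.5) then give
$$\sum_{u\in\mathcal U_i}e(u)^2\le Cp_i^{-1/2}\,\frac1n\sum_kd_k^2\sum_{u\in\mathcal U_i}|u(X_{(k)})|\le C\Delta.$$
By (4.5) and $p^{2r+1}\delta^2\to\infty$, we have $|c(\psi_{ij})|\le\delta/4$, and so $|\tilde c(\psi_{ij})|\le\delta/2$. A coefficient that passes the threshold therefore satisfies $|\hat c(\psi_{ij})|\le2|e(\psi_{ij})|$. Consequently
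$$\|\hat g-\tilde g\|^2\le4\sum_{i<q}\sum_{u\in\mathcal U_i}e(u)^2\le Cq\Delta. \tag{4.7}$$
On $\Omega$, the average $G_n^*(a_F)$ is at least half its mean $G(a_F)/\theta$. Lemmas 6.4 and 6.5 therefore give $E[\Delta I(\Omega)]\le Cn^{1/\lambda-1}\log^4n$. Together with (4.6) and (4.7), this yields
$$E\|\hat g-\tilde g\|^2\le Cn^{1/\lambda-1}\log^5n. \tag{4.8}$$
As $\lambda>2r+1$, the right side is $o(\rho_n)$. This proves (4.4), and with it (i) and (ii).

*Step 4. Proof of (iii).* Take $g=v$, and let $\|\cdot\|_\infty$ be the essential supremum. On $\Omega$, (2.5) and (4.5) give $\|\tilde v-v\|_\infty\le C(p^{1/2}\delta+p^{-r})\to0$. By (2.5), (4.1) and (4.8),
$$E\|\hat v-\tilde v\|_\infty^2\le Cp_qE\|\hat v-\tilde v\|^2\le Cn^{1/\lambda-\epsilon}\log^5n\to0,$$
since $\epsilon\lambda\ge8-5\epsilon>1$. So, with probability tending to one, $\hat v\ge C_1/2$ almost everywhere. Part (iii) now follows from (i), (ii), the bound $0\le m\le b_F$ and the identity
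$$\hat m-m=\frac{(\hat h-h)-m(\hat v-v)}{\hat v}.$$

*Step 5. Proof of (iv).* On $\{\theta_n>0\}$ the two versions of the estimators agree. On $\{\theta_n=0\}$, the squared error of $\hat g^\circ$ is the constant $\|g\|^2>0$, whereas $\rho_n\to0$. This gives the general assertions.

Suppose that $b_G<b_F$, and let $\Lambda=\#\{l:T_l\le a_F,\ Y_l>b_G\}$. Its mean is a positive multiple of $n$, and its variance is $O(n)$ by Lemma 6.1. Let $k<n$. If $Y_{(k)}\le b_G$, then $N_k\ge1+\Lambda$. Otherwise $N_k=n-k+1\ge2$. By (2.4) and Chebyshev's inequality,
$$P(\theta_n=0)\le P(\Lambda=0)=O(1/n)=o(\rho_n).\qquad\blacksquare$$

**Proof of Theorem 3.2.** Call $\psi_{ij}$ singular if its interval in (W1) contains one of the break points. Each level has at most $C$ singular functions, and for these $|c(\psi_{ij})|\le Cp_i^{-1/2}$. Add to $\tilde g$ the sum of $c(\psi_{ij})\psi_{ij}$ over all singular functions. Step 1 then applies to the remaining coefficients, while Step 2 and (4.6) are unaffected.

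On $\Omega$, a singular coefficient with $i<q$ is estimated with error at most $\delta+\delta/4+|e(\psi_{ij})|$. The squares of the singular coefficients with $i\ge q$ sum to $O(1/p_q)$. So the bound in (4.7) becomes $C(q\Delta+q\delta^2+1/p_q)$. By (A3), $q\delta^2=o(1/p_q)$, and $1/p_q=o(\rho_n)$ by hypothesis. Hence (4.4) still holds. Step 4 needs smoothness of $v$ only, and Step 5 needs none. ∎

## 5 Two Examples

In both examples the observations are independent, $X$ is uniform on $[0,1]$, and $Y$ is uniform on $[1,2]$ and independent of $X$. We use the Haar basis, so that $r=1$, and we take $p=\lceil n^{1/3}\rceil$. Then $\rho_n$ is of order $n^{-2/3}$.

**Example 5.1** (Discarding can fail when $b_G=b_F$.) Let $G(t)=1-(1-t/2)^{1/2}$ on $[0,2]$, $q=\lfloor\log\log n\rfloor$ and $\delta=n^{-1/2}\log n$. All the hypotheses of parts (i) and (ii) of Theorem 3.1 in ULR hold, with $\epsilon=1/2$. For $y_n=2-1/n$,
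$$P(T_1>y_n)=\theta^{-1}\int_{y_n}^2(2-t)\,dG(t)= cn^{-3/2},\qquad P(Y_1>y_n)\le\frac1{\theta n}.$$
If one observation has $T_k>y_n$ and all the others have $Y_l\le y_n$, then $N_{n-1}=1$. Hence, for large $n$,
$$P(\theta_n=0)\ge n\cdot cn^{-3/2}\Big(1-\frac1{\theta n}\Big)^{n-1}\ge cn^{-1/2}.$$
By Theorem 3.1(iv), both (i) and (ii) fail for $\hat v^\circ$ and $\hat h^\circ$. The event in (2.4) is a "hole" in the sample, and its probability was studied by Strzalkowska-Kominiak and Stute (2010).

**Example 5.2** ($C_3$ cannot be arbitrary.) Let $T$ be uniform on $[0,1/2]$, so that every $W_k$ equals one. Take $p_q$ of order $n^{1/2}$ and $\delta=C_3(n^{-1}\log n)^{1/2}$. For $g=v$, each $\hat c(\psi_{ij})$ with $i<q$ is an average of independent centred variables of variance one, bounded by $Cn^{1/4}$.

Consider a sum of independent centred variables that has variance $s^2$ and whose terms are bounded by $\eta s$. By Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2), it exceeds $xs$ with probability at least $e^{-x^2}$, once $x$ is large and $\eta x$ is small. Hence $P(|\hat c(\psi_{ij})|>\delta)\ge n^{-C_3^2}$ for large $n$, and
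$$E\|\hat v-v\|^2\ge cp_q\delta^2n^{-C_3^2}\ge cn^{-1/2-C_3^2}.$$
So (i) fails if $C_3^2<1/6$, although the rest of (A3) holds with $\epsilon=1/4$.

## 6 Appendix

We assume (2.1), (A1), (A3) and (A4); in particular, $\lambda>3$. Two classical inequalities are used.

The first is the covariance inequality (Hall and Heyde, 1980, Theorem A.5). If $U$ and $V$ are bounded real functions of the observations up to $k$ and from $k+l$ on, respectively, then
$$|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\alpha(l). \tag{6.1}$$
For complex variables, $4$ is replaced by $16$.

The second is Bernstein's inequality. A sum of independent centred variables bounded by $b$, with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2bx/3)\}$.

In Lemmas 6.1–6.3, $Z_k=z(X_k,Y_k,T_k)$ for a real function $z$, and $\|u\|_s$ is the norm of $L_s[0,1]$.

**Lemma 6.1** *If $|Z_k|\le C|u(X_k)|$, then $EZ_1^2\le C\|u\|_2^2$ and, for every $N\geq1$,*
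$$\Big|\frac1N\operatorname{Var}\sum_{k\le N}Z_k-EZ_1^2\Big|\le C\|u\|_1^{4/3}\|u\|_\infty^{2/3}.$$

**Proof.** By (A1), $X_1$ has a bounded density. This gives the first claim, and also $(EZ_1)^2\le C\|u\|_1^2$. For $l\ge1$, (A1) and (6.1) give
$$|\operatorname{Cov}(Z_1,Z_{1+l})|\le C\min\{\|u\|_1^2,\|u\|_\infty^2\alpha(l)\}\le C\|u\|_1^{4/3}\|u\|_\infty^{2/3}\alpha(l)^{1/3}.$$
Finally, $\sum_l\alpha(l)^{1/3}<\infty$. ∎

The next lemma is the usual largest-gap bound for cumulants; compare Andrews (1991, Lemma 1).

**Lemma 6.2** *If $EZ_1=0$ and $|Z_1|\le B$, then $V=\sum_{k\le n}Z_k$ satisfies $EV^4\le3(EV^2)^2+CnB^4$.*

**Proof.** The difference $EV^4-3(EV^2)^2$ is the sum of the joint cumulants of $Z_{k_1},\dots,Z_{k_4}$ over all quadruples of indices. Arrange a quadruple in increasing order, and let $d$ be the largest gap between neighbours.

Replace the variables after this gap by an independent copy of them. The cumulant becomes zero. By (6.1), each mixed moment of order $j$ changes by at most $4B^j\alpha(d)$. So the original cumulant is at most $CB^4\alpha(d)$ in absolute value, and this is trivially true for $d=0$ too. At most $Cn(d+1)^2$ quadruples have largest gap $d$, and $\sum_d(d+1)^2\alpha(d)<\infty$. ∎

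The next bound is of the same type as Proposition 5.1 of Liebscher (2001). We derive it from the factorization of characteristic functions used by Volkonskii and Rozanov (1959).

**Lemma 6.3** *Suppose that $|Z_1|\le Cp_q^{1/2}$ and $\operatorname{Var}\sum_{k\le N}Z_k\le CN$ for all $N$. If $C_3$ is large enough in terms of these two constants, then*
$$P\Big(\Big|\frac1n\sum_{k\le n}(Z_k-EZ_k)\Big|>\delta/4\Big)=O(n^{2\epsilon-3}).$$

**Proof.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $L=\lfloor(p_q\delta^2)^{-1/2}\rfloor\ge cn^{\epsilon/2}$, the last one possibly shorter. It suffices to bound $P(|V|>x)$, where $x=n\delta/8$ and $V$ is the centred sum over the odd blocks, or over the even ones.

Let $V'$ be the corresponding sum of independent copies of the block sums. Splitting off one block at a time and using (6.1), we see that the characteristic functions of $V$ and $V'$ differ by at most $Cn\alpha(L)/L$.

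Fix a smooth function $\chi$ with $I(|t|\le1/2)\le\chi(t)\le I(|t|\le1)$. Its Fourier transform is integrable, so $|E\chi(V/x)-E\chi(V'/x)|\le Cn\alpha(L)/L$. Therefore
$$P(|V|>x)\le P(|V'|>x/2)+Cn^{1-\epsilon(\lambda+1)/2}.$$
The last term is $O(n^{2\epsilon-3})$ by (A4). The terms of $V'$ are bounded by $CLp_q^{1/2}\le C/\delta$ and have total variance at most $Cn$. Bernstein's inequality gives $P(|V'|>x/2)\le2e^{-cn\delta^2}\le2n^{-3}$ for $C_3$ large. ∎

The last two lemmas involve the weighted distance
$$M=\sup_y\frac{|F_n^*(y)-F^*(y)|+|G_n^*(y)-G^*(y)|}{(1-F^*(y)+1/n)^{1/2}}.$$
We bound it by the dyadic argument of Rademacher and Menshov.

**Lemma 6.4** *For $n\geq 2$, $EM^2\le Cn^{1/\lambda-1}\log^3n$.*

**Proof.** Since $1-G^*\le1-F^*$, it suffices to bound the mean of
$$M_H^2=\sup_y\frac{(H_n(y)-H(y))^2}{1-H(y)+1/n}$$
for $H=F^*$ and $H=G^*$, where $H_n$ is the empirical df. Let $\nu$ be the signed measure $dH_n-dH$.

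Choose $K=2^J\in[n,2n)$. Cut the line into $K$ intervals of $H$-probability $1/K$, numbered from the right, and let $B_j$ be the union of the first $j$. If $y$ lies in the $j$-th interval, then
$$|H_n(y)-H(y)|\le|\nu(B_{j-1})|+|\nu(B_j)|+1/K,\qquad 1-H(y)+1/n\ge j/K.$$
Hence $M_H^2\le C/n+C\max_{j\geq1}(K/j)\nu(B_j)^2$.

For $0\le a\le J$ and $1\le b\le2^{J-a}$, put $Q_{ab}=B_{b2^a}\setminus B_{(b-1)2^a}$. This set has probability $\pi_a=2^a/K\ge1/(2n)$. By the binary expansion of $j$, the set $B_j$ is a disjoint union of at most $J+1$ sets $Q_{ab}$, each with $b2^a\le j$. So
$$\max_j\frac Kj\nu(B_j)^2\le(J+1)\sum_{a,b}\frac{\nu(Q_{ab})^2}{b\pi_a}.$$
Splitting the sum of covariances at lag $n^{1/\lambda}$, we get
$$E\nu(Q_{ab})^2\le\frac2n\sum_{l\ge0}\min\{\pi_a,\alpha(l)\}\le\frac Cn\big(n^{1/\lambda}\pi_a+n^{1/\lambda-1}\big)\le Cn^{1/\lambda-1}\pi_a.$$
It remains to note that $\sum_{a,b}1/b\le C\log^2n$. ∎

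**Lemma 6.5** *For $n\ge2$, almost surely,*
$$\Delta=\frac1n\sum_k(W_k-w(Y_{(k)}))^2\le\frac{CM^2\log n}{G_n^*(a_F)^2}.$$

**Proof.** Put
$$w_k=w(Y_{(k)}),\qquad A_k=\frac1n\sum_{l\ge k}w_l,\qquad R_k=A_k-\frac{w_kN_k}n,\qquad t_k=\frac{n-k+1}n.$$
For $k<n$, apply the elementary identity
$$\frac{s^2}a+\frac{s'^2}{a'}-\frac{(s+s')^2}{a+a'}=\frac{(sa'-s'a)^2}{aa'(a+a')}$$
with $(s,a)=(W_k/n,w_k/n)$ and $(s',a')=(S_{k+1},A_{k+1})$. Then $s+s'=S_k$ and $a+a'=A_k$. Since $S_k=W_kN_k/n$,
$$sa'-s'a=(W_kA_k-w_kS_k)/n=W_kR_k/n.$$
On summing over $k<n$, the left side telescopes to $n^{-1}\sum_kW_k^2/w_k-1/A_1$. As $\sum_kW_k=n$, we obtain
$$\frac1n\sum_{k=1}^n\frac{(W_k-w_k)^2}{w_k}=\frac{(A_1-1)^2}{A_1}+\frac1n\sum_{k<n}\frac{W_k^2R_k^2}{w_kA_kA_{k+1}}. \tag{6.2}$$
Now $\theta\le w_k\le C$, and $A_k\ge A_{k+1}\ge\theta t_k/2$ for $k<n$. With (2.3), this gives
$$\Delta\le C(A_1-1)^2+\frac C{G_n^*(a_F)^2}\,\frac1n\sum_{k<n}\frac{R_k^2}{t_k^2}. \tag{6.3}$$

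Let $y=Y_{(k)}$. Observations whose response equals $y$ contribute nothing to $R_k$, so
$$R_k=\int_{(y,\infty)}w\,dF_n^*-w(y)[G_n^*(y)-F_n^*(y)].$$
By (2.2), the same expression with $F^*$ and $G^*$ in place of $F_n^*$ and $G_n^*$ vanishes. Subtracting it and integrating by parts, we find
$$R_k=-\int_y^\infty(F_n^*-F^*)\,dw-w(y)[G_n^*(y)-G^*(y)].$$
Similarly, $A_1-1=-\int_{a_F}^\infty(F_n^*-F^*)\,dw$. Since $w$ is monotone and bounded, it follows that
$$|A_1-1|\le CM,\qquad R_k^2\le CM^2s_k,\qquad\text{where } s_k=1-F^*(Y_{(k)})+1/n.$$

Next, $1-F_n^*(Y_{(k)})+1/n\le t_k$. Hence $s_k\le t_k+Ms_k^{1/2}$, and so $s_k\le2t_k+M^2$. Also $|R_k|\le Ct_k$, directly from the definition. Therefore
$$R_k^2\le C\min\{M^2(t_k+M^2),\,t_k^2\}\le CM^2t_k.$$
Insert this in (6.3) and use $n^{-1}\sum_k1/t_k\le1+\log n$. ∎
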